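# Convex Misreporting in the Linear Two-Level Program: Polynomial with One Leader Variable, Undecidable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear two-level program the leader is assumed to know the follower's cost. We study bounded, optimistic programs in which the follower knows the leader's problem and may report a false cost, on which it then acts. A report is a continuous function of the follower's variables and slacks that is convex on each of its feasible sets. We restate the choice of a report as a parametric reverse convex problem in the quotient space of Tuy, Migdalas and Värbrand. Whether the follower can bring its true cost below a given bound is decidable in polynomial time when the leader has one variable. The question is PSPACE-complete when the leader's matrix in the follower's constraints has rank one. It is undecidable when the leader has two variables, even for zero-sum programs with a fixed number of follower variables. Both hardness results use leader constraints that involve the follower's variables. Without such constraints, and provided the leader cannot secure its ideal value unaided, an $\epsilon$-optimal report can be computed for any rank in time polynomial in the input length and $\log(1/\epsilon)$.

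**Key words.** Linear two-level program, Stackelberg game, follower deception, reverse convex constraint, continuous selection, undecidability.

## 1. Introduction

A linear two-level program describes a leader who makes a decision while anticipating the optimal response of a follower. The leader's advantage rests on knowing the follower's cost. In policy problems this knowledge usually comes from the follower. A government that sets quotas learns an industry's costs from the industry's statements or conduct, and the industry can shape both.

We use the formulation of Tuy, Migdalas and Värbrand [21]:

$$(\mathbf P)\qquad \min_{x\ge0,\;y}\ l(x,y)=c_1^Tx+d_1^Ty\quad\text{s.t.}\quad A_1x+B_1y\le g_1,\tag{1}$$

where $y$ solves

$$\min\{d_2^Ty:\ A_2x+B_2y\le g_2,\ y\ge0\}.\tag{2}$$

Here $x\in R^p$, $y\in R^q$ and $g_1\in R^{m_1}$, and ties in (2) are resolved in the leader's favour. The rows of (1) that involve $y$ are called *coupling constraints*.

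The model of [21] leaves open whether the follower knows the leader's cost. This is immaterial as long as the leader's information is correct. An informed follower, however, can report another cost, let the leader solve the resulting program, and respond as the report prescribes. The leader then observes exactly the predicted behaviour. We require reports to be convex in $y$, so that the follower still appears to solve a convex problem. Our question is how much the follower can gain, and in particular whether one can check that the Stackelberg solution offers no incentive to lie.

The complexity of $(\mathbf P)$ itself is well understood. Its decision version is NP-complete [3, 12, 14], even for $p=1$ [18]. Parameterized results are given in [4]. For any fixed number of levels the value problem stays in the polynomial hierarchy (see [19]). Under a boundedness assumption, coupling constraints can be removed from $(\mathbf P)$ by penalties [13, 18].

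A second line of work concerns deception in finite Stackelberg games [9]. Birmpas et al. [2] showed that in bimatrix games the follower can induce essentially any outcome that gives the leader its maximin payoff or more, and can find an optimal report in polynomial time. Extensive-form games are treated in [6]. The underlying principle, to reward one decision and punish all others, goes back to Germeier [10].

We show that the linear two-level program behaves very differently. With coupling constraints there are several ways to punish the leader, and a convex follower cannot jump between them. The resulting obstruction is topological. It lives over the quotient space used in [21], whose dimension on the leader's side is $r=\operatorname{rank}A_2$. For bounded programs, deciding whether some report brings the follower's true cost below a given bound has the following complexity.

| Restriction | Complexity |
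|---|---|
| $p=1$ | polynomial (Theorem 2) |
| $r=1$ | PSPACE-complete (Theorems 2 and 4) |
| $p=r=2$, $q$ a suitable constant | undecidable (Theorem 3) |

Thus with one leader variable the question is easy, although $(\mathbf P)$ is NP-hard. With two leader variables no algorithm can tell whether lying pays, even on a class of programs for which $(\mathbf P)$ is easy. Without coupling constraints the obstruction disappears. Under a nondegeneracy condition, a nearly optimal report can then be written down in polynomial time, although its value is NP-hard to compute (Theorem 5).

Extension problems for continuous maps have been used to prove undecidability in distributed computing [8] and for robust solvability of equations [7]. We borrow that idea. The work here is to realize such problems with one linear follower and one convex set of leader constraints.

The paper has 7 sections. Section 2 gives the reverse convex reformulation, and Section 3 solves it for rank one. Section 4 constructs the programs from which Section 5 derives the hardness results. Section 6 treats programs without coupling constraints, and Section 7 contains an example.

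## 2. General Properties

The data are rational, with encoding length $L$. Let $D$ be the set of $(x,y)\ge0$ that satisfy the inequalities in (1) and (2). Write $A_2=EF$, where $F$ has $r$ rows, and put $z=Fx$. Define

$$H=\{u=(z,y):\ Ez+B_2y\le g_2,\ y\ge0\}.$$

**We assume throughout that $D$ is nonempty and that $D$ and $H$ are bounded.** Redundant bounds on $Fx$ may be added to (2) without changing $r$.

Let $Z$ be the projection of $H$ onto the $z$-space, and let $Y(z)=\{y:(z,y)\in H\}$. The follower's true cost and the leader's reduced cost are

$$t(u)=d_2^Ty,\qquad \psi(u)=\min\{l(x,y):\ (x,y)\in D,\ Fx=z\},$$

with $\min\emptyset=+\infty$. Each level set $S_\gamma=\{u\in H:\psi(u)\le\gamma\}$ is a polytope.

We use two standard facts [17, Chapter 10]. The vertices and defining inequalities of a linear image of a rational polyhedron can be taken of polynomial encoding length. Also, the feasible set and the finite optimal value of a linear program depend Lipschitz continuously on the feasible right hand sides, with a constant of polynomial encoding length.

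A *report* is a continuous function $f:H\to R$ that is convex in $y$ for each $z$. Since $y$ and the slacks of (2) determine $z$, a report is a function of the follower's own variables and slacks. It is *polyhedral* if it is a maximum of finitely many affine functions. In that case the reported problem is again a linear two-level program of rank $r$.

The *response set* of $f$ is

$$R(f)=\{(z,y)\in H:\ y\text{ minimizes }f(z,\cdot)\text{ on }Y(z)\}.$$

It is compact because $Y(\cdot)$ is continuous, and its fibres over $Z$ are nonempty and convex. The *outcomes* of $f$ are the minimizers of $\psi$ on $R(f)$, provided the minimum is finite. Let $J(f)$ be the largest value of $t$ at an outcome, with $J(f)=+\infty$ if there is no outcome. Truthful reporting gives $J(t)$. Put

$$J^*=\inf_f J(f).$$

We say that *lying pays* if $J^*<J(t)$. Our decision problem is:

$(\mathbf M)$ *Given* $(\mathbf P)$ *and a rational number $\kappa$, decide whether $J^*<\kappa$.*

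In this problem $L$ includes the length of $\kappa$.

A *section* is a continuous map $s$ on $Z$ with $s(z)\in Y(z)$ for all $z$. We identify it with its graph in $H$. Every section is the response set of the report $\|y-s(z)\|$.

PROPOSITION 1. *Every piecewise affine section is the response set of a polyhedral report.*

*Proof.* Let the hyperplanes $h_j(z)=0$ of the affine hull of $Z$ contain the walls between the pieces of $s$. For large $M$, both $b=M\sum_j|h_j|$ and all the functions $a_i=s_i+b$ are convex polyhedral on $Z$. Then

$$f(z,y)=\sum_i\max\{y_i+2b(z),\,-y_i+2a_i(z)\}=\|y-s(z)\|_1+\sum_i\bigl(a_i(z)+b(z)\bigr)$$

is polyhedral, and $s(z)$ is its only minimizer on $Y(z)$. □

The next statement is a version of Cellina's approximate selection theorem [5].

PROPOSITION 2. *Let $f$ be a report, $u\in R(f)$ and $\eta>0$. There is a piecewise affine section through $u$ that lies within distance $\eta$ of $R(f)$.*

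*Proof.* Take triangulations of $Z$ with mesh tending to zero, each having the $z$-component of $u$ as a vertex. Choose a point of $R(f)$ over each vertex, including $u$ itself, and interpolate. Since $H$ is convex, this gives sections.

Each point of such a section is a convex combination of $r+1$ points of $R(f)$ lying over one simplex. By compactness, any limit of such points as the mesh tends to zero is a convex combination of points in a single fibre of $R(f)$. It therefore belongs to $R(f)$. Hence a sufficiently fine triangulation gives the required section. □

Define the polytope

$$G_\gamma=S_\gamma\cap\{u:\ t(u)\ge\kappa\}.$$

THEOREM 1. *The following are equivalent:*

(i) $J^*<\kappa$;

(ii) *for some $\gamma$ there is a section that lies in $H\setminus G_\gamma$ and meets $S_\gamma$;*

(iii) *some polyhedral report $f$ has $J(f)<\kappa$.*

*The section in* (ii) *can be taken piecewise affine.*

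*Proof.* First observe that $J(f)<\kappa$ if and only if, for some $\gamma$, the set $R(f)$ meets $S_\gamma$ and misses $G_\gamma$. For necessity take $\gamma=\min_{R(f)}\psi$. For sufficiency note that the outcomes then form a nonempty compact subset of $S_\gamma\setminus G_\gamma$.

This shows that (ii) implies (i), and clearly (iii) implies (i). If (i) holds, choose $f$ and $\gamma$ as above and a point $u\in R(f)\cap S_\gamma$. The sets $R(f)$ and $G_\gamma$ are compact and disjoint. Proposition 2 therefore gives a piecewise affine section through $u$ that misses $G_\gamma$. This proves (ii), and Proposition 1 gives (iii). □

The basic subproblem of [21] asks for one point of a polyhedron outside a convex set. Condition (ii) asks for such a point over every $z$, depending continuously on $z$.

## 3. Finding a Section of $H\setminus G_\gamma$ for Rank One

Let $r\le1$. If $Z$ is a point, then $J^*=\min_D d_2^Ty$. We therefore assume that $Z=[z^-,z^+]$ with $z^-<z^+$, and write $z(u)$ for the first component of $u$.

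A *$\gamma$-chain* is a sequence $u_0,\dots,u_k$ in $H$ with three properties:

1. $z^-=z(u_0)\le z(u_1)\le\dots\le z(u_k)=z^+$;
2. no segment $[u_{j-1},u_j]$ meets $G_\gamma$;
3. some $u_j$ lies in $S_\gamma$.

PROPOSITION 3. *$J^*<\kappa$ if and only if a $\gamma$-chain exists for some $\gamma$.*

*Proof.* A piecewise affine section from Theorem 1 gives a chain. Conversely, take a chain with $u_j\in S_\gamma$. If $z(u_j)=z^-$, discard the earlier points. If $z(u_j)=z^+$, discard the later ones.

Choose points $u'_i\in H$ with $u_j'=u_j$ and with $z(u'_i)$ strictly increasing from $z^-$ to $z^+$. For small $\eta>0$, the polygon through the points $(1-\eta)u_i+\eta u_i'$ is a section that contains $u_j$ and misses $G_\gamma$. □

Write

$$G_\gamma=\{u\in H:\ h_i(u,\gamma)\le0,\ i\in I\},\tag{3}$$

where the $h_i$ are finitely many affine functions, each of polynomial encoding length. In general $I$ is exponentially large. If $p=r=1$ we can take $z=x$, and (3) is available explicitly with $|I|=m_1+3$.

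PROPOSITION 4. *If a chain exists, then there is one for which $\gamma$ and all the points have encoding length polynomial in $L$. They can be chosen from lists computable from* (3) *in time polynomial in $L$ and $|I|$.*

*Proof.* We may assume that $\gamma\in[\min_Dl,\max_Dl]$. The open sets $\{h_i>0\}$ cover the polygon of the chain. After subdivision, each segment lies in one set $\{h_i\ge\eta\}$, for a common $\eta\in(0,1]$.

A *label* consists of two conditions $h_i\ge\eta$, $h_{i'}\ge\eta$, together with any subset of the conditions $z=z^-$, $z=z^+$, $u\in S_\gamma$. There are at most $8|I|^2$ labels. Let $T_a(\gamma,\eta)$ be the set of $u\in H$ that satisfy label $a$.

Give $u_j$ the label $a_j$ formed by the conditions of its adjacent segments and by those of the three extra conditions that it satisfies. For any $\gamma$ and any $\eta>0$, points chosen from the sets $T_{a_j}(\gamma,\eta)$ with nondecreasing $z$ again form a $\gamma$-chain.

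Let $I_a$ be the projection of $T_a(\gamma,\eta)$ onto $Z$. A nondecreasing choice from $I_{a_0},\dots,I_{a_k}$ exists exactly when these intervals are nonempty and

$$\min I_{a_i}\le\max I_{a_j}\qquad(i\le j).\tag{4}$$

In that case one such choice is

$$z_j=\max_{i\le j}\ \min I_{a_i}.\tag{5}$$

For labels $a,b$, let $\Gamma_{ab}$ be the set of $(\gamma,\eta)\in[\min_Dl,\max_Dl]\times[0,1]$ for which there are $u\in T_a(\gamma,\eta)$ and $u'\in T_b(\gamma,\eta)$ with $z(u)\le z(u')$. This polygon is the projection of a linear system of polynomial size, so its defining inequalities have polynomial length.

By (4), the admissible pairs $(\gamma,\eta)$ form the intersection of the polygons $\Gamma_{a_ia_j}$, $i\le j$. This intersection has a point, hence a vertex, with $\eta>0$. A vertex is determined by two inequalities. It therefore has $\eta\ge\eta_0$ for a fixed $\eta_0=2^{-\mathrm{poly}(L)}$, however long the chain is.

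Decreasing $\eta$ preserves all conditions, so fix $\eta=\eta_0$. The admissible values of $\gamma$ now form a nonempty intersection of intervals. We may take $\gamma$ to be the left endpoint of one of the intervals $\{\gamma:(\gamma,\eta_0)\in\Gamma_{ab}\}$. By (5), we may then take each $u_j$ to be the lexicographically least point of a set $T_a\cap\{z=\min I_b\}$. Linear programming over all pairs of labels produces the required lists. □

THEOREM 2. *Problem* $(\mathbf M)$ *belongs to* PSPACE *for $r\le1$. It is solvable in polynomial time for $p=1$.*

*Proof.* Linear programming decides whether a segment meets $G_\gamma$ and whether a point lies in $S_\gamma$. A nondeterministic machine guesses $\gamma$ and then the points of a chain, one at a time. It stores only $\gamma$, two consecutive points, and one bit recording a visit to $S_\gamma$. By Propositions 3 and 4, polynomial space suffices, and Savitch's theorem [16] removes the nondeterminism.

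For $p=1$ the lists of Proposition 4 have polynomial size. For each listed $\gamma$, draw an arc from a listed point $u$ to a listed point $u'$ if $z(u)\le z(u')$ and $[u,u']$ misses $G_\gamma$. Search this graph for a walk from $z^-$ to $z^+$ through $S_\gamma$. □

## 4. Construction of the Hard Programs

We first need a topological property of reverse convex sets. For a family $\mathcal M$ of faces of a polytope, $|\mathcal M|$ denotes their union.

PROPOSITION 5. *Let $G$ be a nonempty compact convex subset of a polytope $H$, and let $\mathcal M$ be the family of faces of $H$ that miss $G$. For every compact $\Sigma\subset H\setminus G$ there is a continuous map $\rho:\Sigma\to|\mathcal M|$ that fixes the points of $\Sigma\cap|\mathcal M|$.*

*Proof.* Take an open convex neighbourhood $U$ of $G$ that misses $\Sigma$ and $|\mathcal M|$. List the faces that meet $G$ in order of decreasing dimension as $\Phi_1,\dots,\Phi_m$. Let $H_j$ be $H$ with the relative interiors of $\Phi_1,\dots,\Phi_j$ removed. Then $H_j$ is closed, $\Phi_j$ is a maximal face in $H_{j-1}$, and $H_m=|\mathcal M|$.

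Since $U$ is open, it contains a point $o_j$ of the relative interior of $\Phi_j$. Project $\Phi_j\setminus U$ radially from $o_j$ onto the relative boundary of $\Phi_j$. (If $\Phi_j$ is a vertex, there is nothing to project.) No image lies in $U$, since otherwise the projected point would lie between two points of $U$. Together with the identity on $H_j\setminus U$, this is a retraction of $H_{j-1}\setminus U$ onto $H_j\setminus U$. The composition of these retractions gives $\rho$. □

The construction starts from the following objects:

- a rational polytope $Z=\{z\in R^r:a_j^Tz\le1,\ j=1,\dots,N\}$ with $N$ facets;
- a rational polytope $\Delta\subset R^n_+$, and a family $\mathcal K$ of its faces that is closed under taking faces;
- a continuous map $\omega:\partial Z\to|\mathcal K|$ that sends each facet $e$ of $Z$ into a face $\Delta_e\in\mathcal K$.

*The follower's constraints.* Put

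$$H=\{(z,\theta,w):\ 0\le\theta\le1,\ \ w\in\theta\Delta,\ \ z\in(1-\theta/2)Z\}.$$

Its points can be written as

$$[\zeta,\theta,v]=\bigl((1-\theta/2)\zeta,\ \theta,\ \theta v\bigr),\qquad\zeta\in Z,\ v\in\Delta.$$

We write $[\zeta,0]$ when $\theta=0$. The polytope $H$ projects onto $Z$, and $[\zeta,0]$ is its only point over $\zeta\in\partial Z$.

The projective map $(\zeta,\theta',w')\mapsto(\zeta,2\theta',2w')/(1+\theta')$ carries the product of $Z$ and the pyramid over $\Delta$ onto $H$. Hence the faces of $H$ are the *bottom* faces $[e,0]$, the *top* faces $[e,1,\Phi]$, and the *side* faces $[e,[0,1],\Phi]$. Here $e$ and $\Phi$ range over the nonempty faces of $Z$ and $\Delta$.

Let $\mathcal M$ consist of the faces

$$[Z,1,\Phi]\quad(\Phi\in\mathcal K),\qquad [e,[0,1],\Delta_e]\quad(e\text{ a facet of }Z),\tag{6}$$

and all their faces. The only bottom face outside $\mathcal M$ is $[Z,0]$, whose relative interior contains $o=[0,0]$.

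*The leader's constraints.* Call rational polytopes $Q_1,\dots,Q_m\subset H\cap\{\theta\ge1/2\}$ a *blocking family* if the faces of $H$ that miss $o$ and every $Q_i$ are exactly those of $\mathcal M$. Such a family always exists: take a rational relative interior point with $\theta\in\{1/2,1\}$ from each side or top face outside $\mathcal M$.

Choose a vertex $z^*$ of $Z$ with $a_1^Tz^*=1$, and put

$$u^*=[z^*,0],\qquad G=\operatorname{conv}(\{o\}\cup Q_1\cup\dots\cup Q_m),\qquad G^+=\operatorname{conv}(G\cup\{u^*\}).$$

For any subset $X$ and any face $\Phi$ of $H$, we have $\Phi\cap\operatorname{conv}X=\operatorname{conv}(\Phi\cap X)$. Consequently $\mathcal M$ is the family of faces that miss $G$, and

$$G^+\cap|\mathcal M|=\{u^*\},\qquad G^+\cap[Z,0]=\operatorname{conv}\{o,u^*\}.\tag{7}$$

*The costs.* Let

$$t=1-a_1^Tz+2\theta.$$

Then $t\ge0$ on $H$ and $t\ge1$ on $G$, while $t(o)=1$ and $t(u^*)=0$.

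The leader chooses $z$. The follower chooses $(\theta,w)$ to minimize $t$ subject to $(z,\theta,w)\in H$. The leader minimizes $-t$ subject to $(z,\theta,w)\in G^+$.

To obtain the form $(\mathbf P)$, translate $z$ into the nonnegative orthant and give the follower $r+1$ further variables, constrained to equal the translated $z$ and the value of $t$. The resulting program has rank $r$ and is *zero-sum*, meaning that $c_1=0$ and $d_1=-d_2$. Since $y$ now determines $z$, its polyhedral reports are convex functions of $y$ alone.

PROPOSITION 6. *In this program $J(t)=1$. If $\omega$ extends to a continuous map $Z\to|\mathcal K|$, then $J^*=0$. Otherwise every outcome of every report has $t\ge1$, and $J^*=1$.*

*Proof.* The truthful response set is $[Z,0]$. By (7) its only outcome is $o$, so $J(t)=1$.

Suppose that $\bar\omega$ extends $\omega$. The points

$$[\zeta,1,\bar\omega(\zeta)]\quad(\zeta\in Z),\qquad[\zeta,\theta,\omega(\zeta)]\quad(\zeta\in\partial Z,\ 0\le\theta\le1)$$

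form a section. The first group lies over $Z/2$, the second lies over the remaining ring, and they agree on the common boundary. By (6) this section lies in $|\mathcal M|$, and it contains $u^*$. By (7) its only outcome is $u^*$. Hence $J^*=0$.

Conversely, suppose that some response set misses $G$. By Proposition 2 some section $\Sigma$ misses $G$. Let $\rho$ be given by Proposition 5. Define $\Psi:|\mathcal M|\to|\mathcal K|$ on the faces (6) by

$$\Psi[\zeta,1,v]=v,\qquad\Psi[\zeta,\theta,v]=\theta v+(1-\theta)\omega(\zeta)\quad(\zeta\in e,\ v\in\Delta_e).$$

The second value lies in $\Delta_e$. The formulas agree where the faces overlap, so $\Psi$ is continuous.

Lift $z\in Z$ to $\Sigma$ and apply $\Psi\circ\rho$. A point $\zeta\in\partial Z$ lifts to $[\zeta,0]\in|\mathcal M|$, which $\rho$ fixes and $\Psi$ sends to $\omega(\zeta)$. We have thus extended $\omega$.

If no extension exists, every response set therefore meets $G$. The leader can then always attain $t\ge1$, so every outcome has $t\ge1$. □

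## 5. Undecidability and Space Complexity

THEOREM 3. *There is a constant $q_0$ such that no algorithm decides whether lying pays in zero-sum programs with $p=r=2$ and $q=q_0$. This holds even under the promise that $J(t)=1$ and $J^*\in\{0,1\}$. In particular,* $(\mathbf M)$ *is undecidable.*

*Proof.* By the Novikov–Boone theorem, some finitely presented group has an unsolvable word problem. Every finitely presented group is the fundamental group of a finite simplicial complex (see [15, Chapters 11 and 12]). Hence there is a fixed finite complex $\mathcal K$ for which contractibility of a given closed edge path is undecidable. Realize $\mathcal K$ as a family of faces of the standard simplex $\Delta\subset R^n$.

Given a closed path with $N\ge3$ edges, take a rational convex $N$-gon $Z$ with $0$ in its interior. Let $\omega$ map its consecutive sides affinely onto the consecutive edges of the path. Choose a blocking family of points as in Section 4, and compute linear inequalities that describe $G^+$. No auxiliary leader variables are needed, so $p=2$ and $q=n+4$.

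The map $\omega$ extends to $Z$ exactly when the path is contractible. Proposition 6 completes the proof. □

COROLLARY 1. *For these programs, no algorithm approximates $J^*$ with error less than $1/2$. When lying pays, a profitable polyhedral report exists, but no computable function of $L$ bounds the number of affine pieces it needs.*

*Proof.* The first claim is immediate, and existence follows from Theorem 1. For given $k$, the existence of a report with $k$ affine pieces and $J(f)<1$ is a first-order sentence over the reals. It is therefore decidable [20]. A computable bound on $k$ would contradict Theorem 3. □

THEOREM 4. *Problem* $(\mathbf M)$ *is* PSPACE*-complete for $r=1$. Hardness holds for zero-sum programs with $J(t)=\kappa=1$ and $J^*\in\{0,1\}$.*

*Proof.* Membership is Theorem 2. For hardness we use the following PSPACE-complete problem [11]. Given a 3-CNF formula and satisfying assignments $v^-,v^+\in\{0,1\}^n$, decide whether $v^-$ can be changed into $v^+$, one variable at a time, through satisfying assignments.

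Take $Z=[-1,1]$ and $\Delta=[0,1]^n$. Let $\mathcal K$ consist of the faces whose vertices all satisfy the formula. Put $\omega(\pm1)=v^\pm$ and $\Delta_{\pm1}=\{v^\pm\}$. Then $\omega$ extends exactly when $v^-$ and $v^+$ are joined by an edge path in $\mathcal K$, that is, when the answer is yes.

Consider the following boxes:

- $[Z,1,\Phi_c]$ for each clause $c$, where $\Phi_c$ is the face of $\Delta$ on which $c$ fails;
- $[\pm1,\tfrac12,\Phi]$ for each sign and each facet $\Phi$ of $\Delta$ that does not contain $v^\pm$.

All faces of $\mathcal M$ miss these boxes and $o$. A top face outside $\mathcal M$ meets a box of the first kind. A bottom or side face with $e=Z$ contains $o$. A side face with $e=\{\pm1\}$ and $\Phi\ne\{v^\pm\}$ meets a box of the second kind. The boxes therefore form a blocking family.

Thus $G^+$ is the convex hull of polynomially many boxes $\{u:M_iu\le b_i\}$. By Balas's formulation [1], it is described by

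$$u=\sum_iu_i,\qquad M_iu_i\le\lambda_ib_i,\qquad\sum_i\lambda_i=1,\qquad\lambda\ge0.$$

Assign the bounded variables $u_i,\lambda_i$ to the leader, after translating them to be nonnegative. They do not occur in the follower's constraints, so the rank remains one. The program has polynomial size, and Proposition 6 applies. □

NOTES

(i) In Theorem 3 the dimension $p+q$ is fixed. An optimal solution of $(\mathbf P)$ occurs at a vertex of $D$ [21, Proposition 2], so $(\mathbf P)$ itself is solvable in polynomial time on this class.

(ii) By Proposition 6, both theorems remain true if the leader chooses among its optimal solutions in the follower's favour.

(iii) Undecidability requires reports with arbitrarily many pieces. If only linear reports are admitted, the argument of Corollary 1 gives a decision procedure.

## 6. Algorithm for Programs without Coupling Constraints

Let $B_1=0$, with $r$ arbitrary. Put $Z_1=\{Fx:(x,y)\in D\}$. For $z\in Z_1$ and every $y\in Y(z)$ we now have $\psi(z,y)=c(z)+d_1^Ty$, where $c$ is convex polyhedral. Define

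$$\gamma_0=\min_Dl,\qquad\bar\gamma=\min_{z\in Z_1}\ \max_{y\in Y(z)}\psi(z,y),\qquad\tau(\gamma)=\min_{S_\gamma}t.$$

Thus $\gamma_0$ is the leader's ideal value, and $\bar\gamma$ is the value it can secure against any response.

THEOREM 5. *Suppose that $B_1=0$ and $\gamma_0<\bar\gamma$. Then $J^*=\tau(\bar\gamma)$. For $0<\epsilon<1$, a polyhedral report $f$ and a number $\delta>0$ with the following property can be computed in time polynomial in $L$ and $\log(1/\epsilon)$: every feasible solution of the reported problem within $\delta$ of the leader's optimum has $t\le J^*+\epsilon$. The report is given as the value function of a linear program.*

The formula for $J^*$ is the analogue of the results in [2, 10]. It does not yield an efficient construction, because $\bar\gamma$ is the value of a linear min-max problem and is NP-hard to compute [12]. So is $J^*$, which equals $-\bar\gamma$ for zero-sum programs.

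Our report leaves this computation to the leader. The follower reads a second decision from the low-order digits of $z$. It concedes the value which that decision would secure, plus a small share of its own gain.

We use the following lemma [18, Lemma 6]. Let $A,c^1,\dots,c^k$ be integral, and let $\Delta(A)$ be the largest absolute subdeterminant of $A$. If $M\ge3\Delta(A)\max_i\|c^i\|_1$, then for every $b$ the lexicographic minimizers of $(c^1,\dots,c^k)$ on $\{\xi:A\xi\ge b\}$ are exactly the minimizers of $\sum_iM^{k-i}c^i$. The idea of extracting digits with a lexicographic follower is also taken from [18], where it serves to prove hardness.

Rescale $t$ affinely so that $0\le t\le1$ on $H$, and adjust $\epsilon$ accordingly. We may take $\epsilon$ to be a power of $1/2$. The value $\bar\gamma$ is the optimal value of $(\mathbf P)$ with $d_2=-d_1$, so it is attained at a vertex of $D$. Hence $\bar\gamma-\gamma_0\ge\beta$ for a known $\beta=2^{-\mathrm{poly}(L)}$.

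ALGORITHM

*Initialization.* Put $\lambda=\beta\epsilon/3$, $\delta=\lambda\epsilon/3$ and $\tilde\psi=\psi-\lambda t$. Compute the least value $\alpha_1$ of $\tilde\psi$ among the minimizers of $t$ on $\{\psi<\infty\}$.

Let $k=\dim Z_1$. Compute an affine map $\chi:R^r\to R^k$ that is bijective on the affine hull of $Z_1$ and sends $Z$ into $[0,1]^k$. Denote its inverse on that hull by $\chi^{-1}$. Choose the integer $j$ as in the proof below.

*The reported program.* Form a lexicographic linear program with parameter $z\in Z$, whose constraints and objectives are introduced in the following order.

1. Put $\xi^0=\chi(z)$. For $i=1,\dots,j$, minimize the sum of the components of $\xi^i$ subject to $\xi^i\ge\pm(2\xi^{i-1}-\mathbf 1)$.
2. Over $(\tilde x,\tilde y)\in D$, minimize $\|F\tilde x-\chi^{-1}(\xi^j)\|_1$, then $c_1^T\tilde x$, then $-d_1^T\tilde y$.
3. Maximize $\alpha$ subject to $\alpha\le l(\tilde x,\tilde y)-\lambda$ and $\alpha\le\alpha_1$.
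4. Over $(\hat x,\hat y)\in D$, minimize $\|F\hat x-z\|_1$, then $c_1^T\hat x$.
5. Over $y\in Y(z)$, minimize $|c_1^T\hat x+d_1^Ty-\lambda t-\alpha|$, then $t$.

*Output.* Linearize the absolute values and combine the objectives by the quoted lemma. Let $f(z,y)$ be the minimum of the combined objective over all variables other than $z$ and $y$.

*Proof of Theorem 5.* Against any report the leader attains a value of at most $\bar\gamma$. Every outcome therefore lies in $S_{\bar\gamma}$, and $J^*\ge\tau(\bar\gamma)$.

The constraints of each step can be met whatever values the earlier variables take. Hence the lexicographic optimum is obtained by performing the steps in order. The function $f$ is finite and polyhedral on $H$, and its responses are the solutions of Step 5. For $z\in Z_1$, Step 4 gives $c_1^T\hat x=c(z)$. Step 5 then brings $\tilde\psi$ as close to $\alpha$ as possible.

*A lower bound on the leader's cost.* Put $\alpha^*=\min\{\bar\gamma-\lambda,\alpha_1\}$. Since $B_1=0$, the vector $\tilde y$ maximizes $d_1^Ty$ on $Y(F\tilde x)$. Thus $l(\tilde x,\tilde y)\ge\bar\gamma$, and $\alpha\ge\alpha^*$.

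On each fibre over $Z_1$, the values of $\tilde\psi$ form an interval whose upper end is at least $\bar\gamma-\lambda\ge\alpha^*$. The value nearest to $\alpha$ is therefore at least $\alpha^*$. Hence

$$\psi(u)\ge\alpha^*+\lambda t(u)\qquad\text{for all }u\in R(f).\tag{8}$$

*A target point.* The set $\{\tilde\psi\le\alpha^*\}$ contains either a minimizer of $t$ on $\{\psi<\infty\}$ or the nonempty set $S_{\bar\gamma-\lambda}$. Let $u^\circ=(z^\circ,y^\circ)$ minimize $t$ on it. The function $\tau$ is convex on $[\gamma_0,\bar\gamma]$, with values in $[0,1]$. Therefore

$$t(u^\circ)\le\tau(\bar\gamma-\lambda)\le\tau(\bar\gamma)+\lambda/\beta=\tau(\bar\gamma)+\epsilon/3.\tag{9}$$

Moreover $\tilde\psi(u^\circ)=\alpha^*$. Indeed, if the inequality were strict, convexity would make $u^\circ$ a minimizer of $t$ on all of $\{\psi<\infty\}$. This would give $\tilde\psi(u^\circ)\ge\alpha_1\ge\alpha^*$, a contradiction.

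*The leader can nearly attain the target.* Fix $\alpha=\alpha^*$ in Step 5. Its two optimal values are then Lipschitz functions of $z\in Z_1$, with a constant $\Lambda$ whose length is polynomial in $L$ and $\log(1/\epsilon)$. This constant does not depend on $\alpha^*$, which enters only the right hand side. At $z^\circ$ the first value is $0$ and the second is at most $t(u^\circ)$.

Put $\mu=\delta/(2\Lambda)$. The polytope $Z_1$ contains a relative ball of radius $2^{-\mathrm{poly}(L)}$. Shrinking this ball towards $z^\circ$ shows that the image under $\chi$ of $\{z\in Z_1:\|z-z^\circ\|\le\mu\}$ contains a dyadic cube of side $2^{-j}$. Here $j$ is polynomial in $L$ and $\log(1/\epsilon)$ and does not depend on $z^\circ$. We use this $j$ in the algorithm.

Step 1 applies the map $\xi\mapsto|2\xi-1|$ to each coordinate $j$ times. It sends every such dyadic cube onto $[0,1]^k$. Hence some $z\in Z_1$ within $\mu$ of $z^\circ$ makes $\chi^{-1}(\xi^j)$ a minimizer in the definition of $\bar\gamma$. For this $z$ we have $l(\tilde x,\tilde y)=\bar\gamma$ and $\alpha=\alpha^*$. Its response satisfies

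$$\psi\le\alpha^*+\Lambda\mu+\lambda\bigl(t(u^\circ)+\Lambda\mu\bigr)\le\alpha^*+\lambda t(u^\circ)+\delta.\tag{10}$$

If $u\in R(f)$ is within $\delta$ of the leader's optimum, then (8) and (10) give $\lambda t(u)\le\lambda t(u^\circ)+2\delta$. By (9), $t(u)\le\tau(\bar\gamma)+\epsilon$. Letting $\epsilon\to0$ proves the formula for $J^*$. Finally, the reported program has polynomial size, and its construction does not use $\bar\gamma$, $\alpha^*$ or $u^\circ$. □

## 7. Illustrative Example

For a parameter $a\ge2$, consider

$$\min_{x\ge0,\;y}\ -y\quad\text{s.t.}\quad y\le3,\quad y\le3x,$$

where $y$ solves

$$\min\{y:\ x\le y\le x+a,\ \ 0\le x\le4\}.$$

The truthful response is $y=x$. The leader chooses $x=3$, and the follower pays $J(t)=3$.

I. *The case $a=2$.* A follower able to jump could answer $y=x+2$ for $x\ne1$ and $y=1$ for $x=1$. Every decision other than $x=1$ would then violate a coupling constraint, and the follower would pay $1$.

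A section, however, satisfies $s(1)\le3\le s(3)$. It must therefore meet the segment $\{1\le x\le3,\ y=3\}$, on which the leader attains its ideal value. For $\kappa=3$ this segment lies in $G_\gamma$ whenever $S_\gamma$ is nonempty. By Theorem 1, $J^*=3$, and lying does not pay.

II. *The case $a>2$.* The same segment no longer touches the upper edge of $H$, so a section can pass above it. The report

$$f(x,y)=\max\{-y,\ y-8x\}$$

has the response $y=\min\{4x,\ x+a\}$. Let $x>0$. If this response satisfies $y\le3x$, then $y=x+a$ and $x\ge a/2>1$, so $y>3$. The leader's only feasible decision is therefore $x=0$, and $J^*=0$.

An arbitrarily small change in a constraint that is inactive under truthful reporting thus takes the follower from no gain to its ideal outcome. Here the section has to pass one obstacle over an interval. Theorem 3 shows that over a polygon, with a fixed number of follower variables, the corresponding question has no algorithmic answer.

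## References

1. Balas, E. (1998), Disjunctive Programming: Properties of the Convex Hull of Feasible Points, *Discrete Applied Mathematics* **89**, 3–44.
2. Birmpas, G., J. Gan, A. Hollender, F. J. Marmolejo-Cossío, N. Rajgopal, and A. A. Voudouris (2021), Optimally Deceiving a Learning Leader in Stackelberg Games, *Journal of Artificial Intelligence Research* **72**, 507–531.
3. Buchheim, C. (2023), Bilevel Linear Optimization Belongs to NP and Admits Polynomial-Size KKT-Based Reformulations, *Operations Research Letters* **51**, 618–622.
4. Buchheim, C. and L. T. Duer (2026), Parameterized Complexity of Bilevel Linear Optimization, arXiv:2612.28938.
5. Cellina, A. (1969), Approximation of Set Valued Functions and Fixed Point Theorems, *Annali di Matematica Pura ed Applicata* **82**, 17–24.
6. Chen, Y., X. Deng, and Y. Li (2022), Optimal Private Payoff Manipulation against Commitment in Extensive-Form Games, *Web and Internet Economics (WINE 2022)*.
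7. Franek, P. and M. Krčál (2015), Robust Satisfiability of Systems of Equations, *Journal of the ACM* **62**(4).
8. Gafni, E. and E. Koutsoupias (1999), Three-Processor Tasks Are Undecidable, *SIAM Journal on Computing* **28**, 970–983.
9. Gan, J., H. Xu, Q. Guo, L. Tran-Thanh, Z. Rabinovich, and M. Wooldridge (2019), Imitative Follower Deception in Stackelberg Games, *ACM Conference on Economics and Computation*, 639–657.
10. Germeier, Yu. B. (1986), *Non-Antagonistic Games*, Reidel, Dordrecht.
11. Gopalan, P., P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou (2009), The Connectivity of Boolean Satisfiability: Computational and Structural Dichotomies, *SIAM Journal on Computing* **38**, 2330–2355.
12. Hansen, P., B. Jaumard, and G. Savard (1992), New Branch-and-Bound Rules for Linear Bilevel Programming, *SIAM Journal on Scientific and Statistical Computing* **13**, 1194–1217.
13. Henke, D., H. Lefebvre, M. Schmidt, and J. Thürauf (2025), On Coupling Constraints in Linear Bilevel Optimization, *Optimization Letters* **19**, 689–697.
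14. Jeroslow, R. G. (1985), The Polynomial Hierarchy and a Simple Model for Competitive Analysis, *Mathematical Programming* **32**, 146–164.
15. Rotman, J. J. (1995), *An Introduction to the Theory of Groups*, 4th Edition, Springer, New York.
16. Savitch, W. J. (1970), Relationships between Nondeterministic and Deterministic Tape Complexities, *Journal of Computer and System Sciences* **4**, 177–192.
17. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley, Chichester.
18. Sugishita, N. and M. Carvalho (2025), Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable, arXiv:2510.21126.
19. Sugishita, N. and M. Carvalho (2026), Price of Coupling in Multilevel Linear Programming, arXiv:2605.25100.
20. Tarski, A. (1951), *A Decision Method for Elementary Algebra and Geometry*, 2nd Edition, University of California Press, Berkeley.
21. Tuy, H., A. Migdalas, and P. Värbrand (1993), A Global Optimization Approach for the Linear Two-Level Program, *Journal of Global Optimization* **3**, 1–23.
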